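# A PARTITIONED ELLIPSOID ALGORITHM FOR NONLINEAR EQUATIONS WITH MONOTONE ELEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Lipschitz continuous system of equations that is a sum of $m$ monotone elements. The $i$th element acts on $d_i$ known variables or linear forms and can be evaluated on its own. We give a deterministic derivative-free algorithm that reaches residual $\epsilon$ and evaluates the $i$th element $O(d_i\log(2mLR/\epsilon))$ times, for all $i$ in the same run. Here $R$ is a known bound on a solution, and $L$ is a known bound on the Lipschitz constant and the scale of the elements. For coordinate elements and high accuracy, no deterministic method can lower any one of these $m$ bounds by more than a constant factor, even if the other elements vanish. Coupling therefore does not change the order of an element's evaluation complexity. The arithmetic work is polynomial in the real-number model. The method also gives a separate bound for each term of a sum of Lipschitz convex functions, where earlier results bounded a total.

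**Mathematics Subject Classification.** 90C30, 65H10, 47H05, 90C60.

**Keywords.** Monotone equations, partial separability, derivative-free method, inscribed ellipsoid, evaluation complexity.

## 1. Introduction

The subject of this paper is the monotone equation

$$F(x)=0,\qquad F(x)=\sum_{i=1}^m P_i^TF_i(P_ix),\qquad x\in\mathbb R^n. \tag{1.1}$$

The matrices $P_i\in\mathbb R^{d_i\times n}$ are known and satisfy $\|P_i\|\le1$. Typically $P_i$ selects a few coordinates. The *elements* $F_i:\mathbb R^{d_i}\to\mathbb R^{d_i}$ are continuous black boxes. Discretized differential equations, resistive networks and sparse saddle point problems often have this form with monotone elements. So do seven of the eight test problems of Sabi'u and Shah [14], with $d_i\le3$, in the dimensions used there. We call $x$ an *$\epsilon$-solution* if $\|F(x)\|\le\epsilon$. We write $L$ for a Lipschitz constant and $R$ for a bound on a solution.

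Newton and quasi-Newton methods exploit such structure through sparse differences [3] or partitioned updates [17]. Their fast convergence is local and needs regularity beyond Lipschitz continuity.

Derivative-free projection methods converge globally. The three-term conjugate gradient method of [14], for example, chooses a trial point $w$ and then projects onto the hyperplane of Solodov and Svaiter [15]. It relies on the inequality

$$F(w)^T(w-x)\ge0, \tag{1.2}$$

which holds at every solution $x$. Each use of (1.2) costs an evaluation of all $m$ elements, and such methods may need $n$ evaluations of $F$ even on a bidiagonal system (Problem 4.2). Anchored methods need $O(LR/\epsilon)$ evaluations of $F$ [18]. Projective splitting [2, 5] and variance reduction (see [19]) treat the elements separately, but their known bounds are polynomial in $1/\epsilon$ or in a condition number. Cutting plane methods [11, 12, 16] bring the count down to $O(n\log(LR/\epsilon))$. Every element, however small, then pays for the dimension of the whole system.

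The closest earlier result concerns minimization. For a sum of Lipschitz convex functions of $d_1,\dots,d_m$ variables, Dong, Jiang, Lee, Padmanabhan and Ye [4] showed that

$$O\big(\bar d\log(\bar d/\epsilon)\big),\qquad \bar d=d_1+\dots+d_m, \tag{1.3}$$

subgradient calls suffice in total. Ghadiri *et al.* [7] extended this to a weighted total, with weights fixed in advance. These methods work with epigraphs and so need an objective function. Moreover, a bound on a total allows some element to be called $m$ times more often than its own dimension requires.

Our aim is to show that every element can be evaluated about as rarely as if it stood alone. If $N_i$ is the number of evaluations of $F_i$, our algorithm finds an $\epsilon$-solution with

$$N_i\le150\,(2d_i+1)\ln\frac{9mLR}{\epsilon}\qquad\text{for every } i=1,\dots,m. \tag{1.4}$$

This holds for monotone elements under assumption (ii) of Section 2. For elements of bounded size, the evaluation work equals that of $O(\log(2mLR/\epsilon))$ evaluations of $F$, whatever the elements cost. The bound is of optimal order among deterministic methods when $P_i$ has orthonormal rows and $LR/\epsilon$ exceeds a constant times $md_i^3$. We also treat elements that become monotone after unknown linear shifts whose sum is negative semidefinite. In that case $O(d_i^2)$ replaces $2d_i+1$. To our knowledge, simultaneous bounds of the form (1.4) are new even for convex minimization, and the resulting bound on the total is new for monotone equations.

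The proof has two ingredients. First, we split (1.2) into one linear inequality per element, in such a way that we know *before evaluating* which element will cut off the current point. These inequalities are affine pieces of the Fitzpatrick function [6], and their sum is the separator of Eckstein and Svaiter [5]. Second, we keep one inscribed ellipsoid per element and maximize a weighted sum of small powers of their volumes. The weight of an element grows whenever it is evaluated, yet the maximum never increases. The geometric lemma behind this adapts the two-ellipsoid argument for the method of inscribed ellipsoids [10, 16].

The elements are evaluated one at a time, and each iteration solves a convex program. The results therefore concern problems in which evaluations dominate the cost. They do not apply when only the assembled vector $F(x)$ is available.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 contains the lower bound and a comparison with conjugate gradient projection methods. Section 5 concludes.

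## 2. Partitioned ellipsoid algorithm

Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. We assume that $L,R>0$ are known, that $0<\epsilon\le LR$, and that:

(i) There are symmetric matrices $Q_i^*$ with $\|Q_i^*\|_F\le L$ such that each map $p\mapsto F_i(p)+Q_i^*p$ is monotone and

$$\sum_i P_i^TQ_i^*P_i\preceq0. \tag{2.1}$$

(ii) $F$ has a zero of norm at most $R$ and is $L$-Lipschitz on $\{\|x\|\le R\}$. Moreover, $\|F_i(p)\|\le LR$ for all $i$ and all $\|p\|\le R$.

In the main case, **case M**, the elements are monotone and $Q_i^*=0$. In **case S** the shifts $Q_i^*$ are unknown to the algorithm. Shifting terms between elements goes back to Griewank and Toint [8]. In both cases $F$ is monotone.

After replacing $F_i(p)$ by $F_i(Rp)/(LR)$ and $\epsilon$ by $\epsilon/(LR)$, we may assume $L=R=1$. Let $0<\mu\le1/2$. Since $F$ is continuous and monotone, there is a unique $x^*$ with

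$$F(x^*)+\mu x^*=0. \tag{2.2}$$

If $F(\hat x)=0$, monotonicity gives $(x^*)^T(x^*-\hat x)\le0$. Hence $\|x^*\|\le1$ and $\|F(x^*)\|\le\mu$.

To element $i$ we attach a variable $z=(u,g,t,Q)$, where $u,g\in\mathbb R^{d_i}$, $t\in\mathbb R$ and $Q$ is a symmetric $d_i\times d_i$ matrix. In case M we fix $Q=0$. Using Frobenius-orthonormal coordinates for $Q$, we regard $z$ as a point of $\mathbb R^{D_i}$, where

$$D_i=\begin{cases}2d_i+1&\text{in case M},\\ 2d_i+1+d_i(d_i+1)/2&\text{in case S}.\end{cases} \tag{2.3}$$

Put $\pi_z(p)=t-g^Tp+p^TQp$. An evaluation $y=F_i(p)$ produces the *cut*

$$\ell_{p,y}(z):=y^T(p-u)+\pi_z(p)\ge0, \tag{2.4}$$

which is a linear inequality in $z$.

The variables $z_i=(u_i,g_i,t_i,Q_i)$ are coupled through the set $V$ of all $(x,z_1,\dots,z_m)$ such that $\|x\|\le1$, $u_i=P_ix$ for all $i$, and

$$\sum_i\pi_{z_i}(P_iw)-\mu x^Tw+\mu\|x\|^2\le0\qquad\text{for all }\|w\|\le1. \tag{2.5}$$

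The set $V$ is closed and convex, and it does not depend on the elements. In case M, condition (2.5) reads

$$\sum_it_i+\mu\|x\|^2+\Big\|\mu x+\sum_iP_i^Tg_i\Big\|\le0.$$

An *ellipsoid* in $\mathbb R^D$ is a set $E=c+B\mathbb B$, where $\mathbb B$ is the closed unit ball and $B\succeq0$ may be singular. We measure it by

$$\rho(E)=(\det B)^{1/(2D)}.$$

Thus a ball of radius $r$ has $\rho=\sqrt r$. Given polytopes $K_i\subset\mathbb R^{D_i}$ and weights $a_i>0$, we consider the problem

$$\max\ \sum_i a_i\,\rho(E_i)\quad\text{subject to}\quad E_i=z_i+B_i\mathbb B\subset K_i\ \ (1\le i\le m),\qquad (x,z_1,\dots,z_m)\in V. \tag{2.6}$$

This is a convex program, because $(\det B)^{1/D}$ is concave on the positive semidefinite cone.

**Algorithm 2.1** (Partitioned ellipsoid algorithm).

**Step 0.** Set $\mu=\epsilon/2$, $A=24(m/\epsilon)^{3/2}$ and $k=0$. For each $i$ set $K_i=[-5,5]^{D_i}$, $a_i=1$ and $\gamma_i=(25/24)^{1/(4D_i)}$.

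**Step 1.** Solve (2.6), obtaining $x^k$ and centers $z_1^k,\dots,z_m^k$.

**Step 2.** If $\sum_ia_i\ge A$, stop and return $x^k$.

**Step 3.** Choose an index $j$ with $\pi_{z_j^k}(P_jx^k)\le0$.

**Step 4.** Set $p=P_jx^k$ and evaluate $y=F_j(p)$.

**Step 5.** Replace $K_j$ by $K_j\cap\{\ell_{p,y}\ge0\}$ and $a_j$ by $\gamma_ja_j$. Increase $k$ by one and return to Step 1.

The index in Step 3 exists, because (2.5) with $w=x^k$ gives $\sum_i\pi_{z_i^k}(P_ix^k)\le0$.

## 3. Convergence analysis

We begin with the geometric lemma. The new ellipsoid must be centered exactly at the midpoint, since this is what preserves the coupling constraint.

**Lemma 3.1.** *Let $E,E'\subset\mathbb R^D$ be ellipsoids with centers $c,c'$, and put $\bar\rho=(\rho(E)+\rho(E'))/2$. Then $\operatorname{conv}(E\cup E')$ contains an ellipsoid $E''$ with center $(c+c')/2$ and $\rho(E'')\ge\bar\rho$. If $c$ is not an interior point of $E'$, then $E''$ can be chosen with*

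$$\rho(E'')\ge(25/24)^{1/(4D)}\,\bar\rho. \tag{3.1}$$

*Proof.* If $\bar\rho=0$, take the single point $(c+c')/2$. Otherwise one of the ellipsoids is nondegenerate. An invertible affine map multiplies all values of $\rho$ by the same factor. We may therefore align both ellipsoids with the coordinate axes, move the midpoint to the origin, and scale so that corresponding semiaxes add up to $2$. Then

$$E=-v+(I-H)\mathbb B,\qquad E'=v+(I+H)\mathbb B,\qquad H=\operatorname{diag}(h_1,\dots,h_D),\quad |h_l|\le1.$$

For $\xi\in\mathbb R^D$ put $b=\|(I-H)\xi\|$, $b'=\|(I+H)\xi\|$ and $s=(b'-b)/2$. The triangle inequality gives $(b+b')/2\ge\|\xi\|$ and $|s|\le\|H\xi\|$. The support function of the convex hull is

$$\sigma(\xi)=\max\{b-v^T\xi,\ b'+v^T\xi\}=\frac{b+b'}2+|v^T\xi+s|.$$

For every real $q$ we have $(q+s)^2-q^2/5+s^2/4=(4q+5s)^2/20\ge0$. Hence

$$\sigma(\xi)^2\ge\|\xi\|^2+(v^T\xi+s)^2\ge\xi^TM\xi,\qquad M=I-\tfrac14H^2+\tfrac15vv^T\succ0.$$

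So the hull contains $E''=M^{1/2}\mathbb B$. With $\Theta=\det(I-H^2/4)$, the formula for a rank-one update gives

$$\rho(E'')^{4D}=\det M\ge\Theta\,(1+\|v\|^2/5). \tag{3.2}$$

On the other hand,

$$\Big(\frac{\sqrt{1-h}+\sqrt{1+h}}2\Big)^2=\frac{1+\sqrt{1-h^2}}2\le1-\frac{h^2}4\qquad(|h|\le1).$$

By concavity of the geometric mean,

$$\bar\rho\le\prod_{l=1}^D\Big(\frac{\sqrt{1-h_l}+\sqrt{1+h_l}}2\Big)^{1/D}\le\Theta^{1/(2D)}. \tag{3.3}$$

Since $1/\Theta\ge1+\|H\|^2/4$, inequalities (3.2) and (3.3) yield

$$\Big(\frac{\rho(E'')}{\bar\rho}\Big)^{4D}\ge\frac{1+\|v\|^2/5}{\Theta}\ge1+\frac{\|v\|^2}5+\frac{\|H\|^2}4. \tag{3.4}$$

This proves the first assertion.

The ellipsoid $E'$ contains the ball of radius $1-\|H\|$ about $v$. If $-v$ is not interior to $E'$, then $2\|v\|\ge1-\|H\|$. The Cauchy–Schwarz inequality now gives

$$1\le(2\|v\|+\|H\|)^2\le24\Big(\frac{\|v\|^2}5+\frac{\|H\|^2}4\Big),$$

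and (3.1) follows from (3.4). □

The next lemma collects the properties of the cuts on which the analysis rests.

**Lemma 3.2.** *Under assumptions (i) and (ii), the following statements hold with $\Gamma=2$.*

*(a) There is a point $(x^*,z_1^*,\dots,z_m^*)\in V$ such that each $z_i^*$ lies in $[-3,3]^{D_i}$ and satisfies every cut of element $i$.*

*(b) In every cut the coefficient of $t$ is $1$, and $\|\nabla\ell_{p,y}\|\le\Gamma$.*

*(c) The cut made at iteration $k$ satisfies $\ell_{p,y}(z_j^k)\le0$.*

*Proof.* Put $u_i^*=P_ix^*$, $y_i^*=F_i(u_i^*)$ and

$$z_i^*=\big(u_i^*,\ \ y_i^*+2Q_i^*u_i^*,\ \ (y_i^*+Q_i^*u_i^*)^Tu_i^*,\ \ Q_i^*\big).$$

The four blocks have norms at most $1,3,2,1$. Expanding shows that

$$\pi_{z_i^*}(p)=\big(Q_i^*(p-u_i^*)-y_i^*\big)^T(p-u_i^*).$$

For $y=F_i(p)$, assumption (i) therefore gives

$$\ell_{p,y}(z_i^*)=\big(y-y_i^*+Q_i^*(p-u_i^*)\big)^T(p-u_i^*)\ge0.$$

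By (2.1) and (2.2), for every $w\in\mathbb R^n$,

$$\sum_i\pi_{z_i^*}(P_iw)\le-F(x^*)^T(w-x^*)=\mu(x^*)^Tw-\mu\|x^*\|^2. \tag{3.5}$$

This proves (a).

The gradient of (2.4) is $(-y,-p,1,pp^T)$, with the last block absent in case M. Since $\|p\|\le1$ and $\|y\|\le1$, we get (b).

In Step 4, $p$ is the $u$-block of $z_j^k$. Hence $\ell_{p,y}(z_j^k)=\pi_{z_j^k}(p)\le0$, whatever the value of $y$. This is (c). □

By (a), problem (2.6) is always feasible, with $B_i=0$ if necessary. Its feasible set is compact, so the maximum is attained. Let $K_i^k$, $a_i^k$ and $S_k$ denote the polytopes, the weights and the optimal value in Step 1 of iteration $k$.

**Lemma 3.3.** *We have $S_0\le\sqrt5\,m$ and $S_{k+1}\le S_k$ for all $k$.*

*Proof.* If $c+B\mathbb B\subset[-5,5]^D$, each row of $B$ has norm at most $5$. Hadamard's inequality gives $\det B\le5^D$, which proves the bound on $S_0$.

Let $E_i$ and $E_i'$ be optimal ellipsoids at iterations $k$ and $k+1$. Both lie in the convex set $K_i^k$, and so does the ellipsoid $E_i''$ of Lemma 3.1. Since $V$ is convex, the ellipsoids $E_i''$ together with $(x^k+x^{k+1})/2$ are feasible at iteration $k$.

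Let $j$ be the evaluated element. Then $E_j'\subset\{\ell_{p,y}\ge0\}$. By Lemma 3.2(b) and (c), $\ell_{p,y}$ is nonconstant and is nonpositive at the center of $E_j$. That center is thus not interior to $E_j'$, and (3.1) applies. Consequently,

$$S_k\ge\sum_{i\ne j}a_i^k\,\frac{\rho(E_i)+\rho(E_i')}2+\gamma_ja_j^k\,\frac{\rho(E_j)+\rho(E_j')}2\ge\frac{S_k+S_{k+1}}2. \tag{3.6}$$

Hence $S_{k+1}\le S_k$. □

**Lemma 3.4.** *At every iteration,*

$$\|x^k-x^*\|\le\frac{6\,m^{3/2}\sqrt{\Gamma/\mu}}{\sum_ia_i^k}. \tag{3.7}$$

*Proof.* Put $\Delta=\|x^k-x^*\|\le2$ and $\tau=\mu\Delta^2/(4m)\le1/2$. Consider the midpoint of $(x^k,z_1^k,\dots,z_m^k)$ and $(x^*,z_1^*,\dots,z_m^*)$. Its $z$-blocks satisfy all the cuts and have coordinates in $[-4,4]$. The left side of (2.5) is affine in $(x,z_1,\dots,z_m)$ apart from the term $\mu\|x\|^2$. At the midpoint it is therefore at most $-\mu\Delta^2/4=-m\tau$.

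We may thus add $\tau$ to every $t_i$ and remain in $V$. By Lemma 3.2(b), every cut then has slack at least $\tau$. Since $\Gamma\ge1$, the ball of radius $\tau/\Gamma$ about the new $i$th block lies in the cube and satisfies the cuts. These balls are feasible for (2.6), so

$$\sqrt{\tau/\Gamma}\,\sum_ia_i^k\le S_k\le3m.$$

Substituting the value of $\tau$ gives (3.7). □

After $N_i$ evaluations of element $i$, its weight is $\gamma_i^{N_i}$. So (3.7) says that the error of the whole vector $x^k$ decays geometrically in $\max_iN_i/D_i$. This gives the main result.

**Theorem 3.5.** *Under assumptions (i) and (ii), Algorithm 2.1 returns an $\epsilon$-solution of (1.1), and*

$$N_i\le150\,D_i\ln\frac{9mLR}{\epsilon}\qquad\text{for every } i=1,\dots,m, \tag{3.8}$$

*where $D_i$ is given by (2.3).*

*Proof.* We keep the normalization $L=R=1$. By Step 2, element $i$ is evaluated only while $a_i<A$. Hence

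$$N_i\le1+\frac{4D_i\ln A}{\ln(25/24)}\le1+98D_i\ln A\le100D_i\ln A.$$

Since $A\le(9m/\epsilon)^{3/2}$, this proves (3.8). In particular the algorithm stops.

At that moment, (3.7) with $\Gamma=2$ and $\mu=\epsilon/2$ gives

$$\|x^k-x^*\|\le12\,m^{3/2}\epsilon^{-1/2}/A=\epsilon/2.$$

Both points lie in the unit ball, so $\|F(x^k)\|\le\|x^k-x^*\|+\|F(x^*)\|\le\epsilon$. □

Problem (2.6) need not be solved exactly.

**Proposition 3.6.** *The conclusions of Theorem 3.5 can be achieved deterministically with a number of real arithmetic operations, comparisons and root extractions that is polynomial in $n$, $\sum_id_i$ and $\ln(2LR/\epsilon)$.*

*Proof.* Let $T$ be the sum of the bounds (3.8), and put

$$\eta=\frac1{4T},\qquad \delta=\Big(\frac{\eta}{5A}\Big)^{2\max_iD_i}.$$

Relax each cut to $\ell_{p,y}\ge-\delta$. In Step 1 accept any feasible point of value at least $S_k-\eta$. The bounds (3.8) depend only on Step 2, so there are at most $T$ evaluations.

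We first adapt Lemma 3.3. Take an exact maximizer at iteration $k+1$, write $E_j'=c'+B'\mathbb B$, and put $\omega=\|B'\nabla\ell_{p,y}\|$. Shrink $E_j'$ about $c'$ by the factor $1-\delta/\omega$ if $\omega>\delta$, and to a point otherwise. The result lies in $\{\ell_{p,y}\ge0\}$ or is a point, so $z_j^k$ is not interior to it.

The coefficient of $t$ in the cut is $1$. Replacing the corresponding row of $B'$ by $\nabla\ell_{p,y}^TB'$ therefore preserves the determinant, and Hadamard's inequality gives $\det B'\le5^{D_j-1}\omega$. If $\omega=0$, the shrinking leaves $\rho=0$ unchanged. Otherwise it lowers $\rho$ by at most

$$\sqrt5\,\omega^{1/(2D_j)}\min\{1,\delta/\omega\}\le\sqrt5\,\delta^{1/(2D_j)}.$$

Since $a_j^{k+1}\le2A$, the objective falls by at most $\eta$. The argument for (3.6) now gives $S_{k+1}\le S_k+2\eta$, whence $S_k\le\sqrt5\,m+1/2\le3m$. The proof of Lemma 3.4 needs only this bound and the feasibility of the iterate. So the output is an $\epsilon$-solution.

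It remains to carry out Step 1. Eliminate the variables $u_i$ and put $b=\mu x+\sum_iP_i^Tg_i$. By the S-lemma [1], condition (2.5) holds if and only if, for some $\lambda\ge0$,

$$\begin{pmatrix}\lambda I-\sum_iP_i^TQ_iP_i&b/2\\ b^T/2&-\lambda-\sum_it_i-\mu\|x\|^2\end{pmatrix}\succeq0. \tag{3.9}$$

Include $\lambda$ among the variables, and let $N$ be their number. The feasible set is convex and has radius polynomial in $N$. It admits polynomial-time separation by norm computations and symmetric Gaussian elimination.

Start from the point in Lemma 3.2(a), lower each $t_i$ by $\delta/2$, and take $B_i=0$ and $\lambda=\delta/4$. All cuts and cube constraints then have slack at least $\delta/2$. By (3.5), the matrix in (3.9) is at least $(\delta/4)I$. These constraints have Lipschitz constants polynomial in $N$. Moving $x$ slightly towards $0$ and each $B_i$ slightly towards $I$ therefore shows that the feasible set contains a ball of radius $\delta/\operatorname{poly}(N)$.

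We use the following property of the ordinary ellipsoid method [12, 13]. Suppose a convex body in $\mathbb R^N$ lies in a known ball of radius $R_1$ and contains a ball of radius $r_1$. Then the method finds a feasible $\eta$-maximizer of a concave function of variation $W$ in $O(N^2\ln(2+WR_1/(\eta r_1)))$ steps. Each step uses one separation, at most one supergradient at an interior point, and $O(N^2)$ further operations. Here $W\le3m$, the gradient of the objective is explicit, and $\ln(1/\delta)$ is polynomial in the stated parameters. □

The same argument applies to nonsmooth minimization and to inclusions. Part (b) below includes convex constraints given by projections.

**Corollary 3.7.** *Let $0<\epsilon\le1$ and $d=\max_id_i$.*

*(a) Let $f_i:\mathbb R^{d_i}\to\mathbb R$ be convex and $1$-Lipschitz, and let $f(x)=\sum_if_i(P_ix)$ have a minimizer of norm at most $1$. A deterministic algorithm finds $x$ with $f(x)\le\min f+\epsilon$, using $O(d_i\ln(2m/\epsilon))$ subgradients of $f_i$ for every $i$.*

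*(b) Let $G_i$ be maximal monotone operators on $\mathbb R^{d_i}$, and let $\mu\in(0,1/2]$ be given. Suppose that*

$$\mu x^*+\sum_iP_i^Ty_i^*=0,\qquad y_i^*\in G_i(P_ix^*),\qquad \|x^*\|\le1,\quad\|y_i^*\|\le1.$$

*A deterministic algorithm finds $x$ with $\|x-x^*\|\le\epsilon$, using $O(d_i\ln(md/(\mu\epsilon)))$ evaluations of $(I+G_i)^{-1}$ for every $i$.*

*Proof.* Lemmas 3.3 and 3.4 use the elements only through Lemma 3.2. It suffices to verify that lemma in case M and then choose $A$ from (3.7).

(a) Take $\mu=\epsilon/2$ and let $x^*$ minimize $f+\mu\|\cdot\|^2/2$. Then $\|x^*\|\le1$ and $f(x^*)\le\min f+\epsilon/4$. There are $y_i^*\in\partial f_i(P_ix^*)$ with $\mu x^*+\sum_iP_i^Ty_i^*=0$. With $y\in\partial f_j(p)$ in Step 4, the proof of Lemma 3.2 is unchanged. Since $f$ is $m$-Lipschitz, we choose $A$ so that (3.7) gives $\|x^k-x^*\|\le\epsilon/(2m)$.

(b) Write $z_j^k=(u,g,t)$. In Step 4 take $p=(I+G_j)^{-1}(u+g)$ and $y=u+g-p\in G_j(p)$. Part (a) of Lemma 3.2 follows as before. Part (c) follows from

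$$\ell_{p,y}(z_j^k)=\pi_{z_j^k}(u)-\|p-u\|^2\le0.$$

With $u_j^*=P_jx^*$, monotonicity gives

$$\|p-u_j^*\|^2+\|y-y_j^*\|^2\le\|u+g-u_j^*-y_j^*\|^2\le(3+5\sqrt d)^2.$$

So part (b) holds with $\Gamma=10\sqrt d$. □

## 4. Lower bound and comparison

We now show that each bound in (1.4) is sharp at high accuracy. The proof is the resisting-oracle construction of Nemirovsky and Yudin [13], with offsets and smoothing in the manner of Guzmán and Nemirovski [9]. We include it because we need Lipschitz elements and the residual criterion.

**Theorem 4.1.** *Suppose that $P_jP_j^T=I$, and put $d=d_j$. Consider a deterministic method that returns an $\epsilon$-solution of every problem with monotone elements satisfying (ii). On some such problem, in which all other elements are zero, it evaluates $F_j$ at least $dJ$ times, where*

$$J=\Big\lfloor\frac1{12}\ln\frac{LR}{\epsilon d^2}\Big\rfloor.$$

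*Proof.* Assume $J\ge1$, and let $|\cdot|$ denote the maximum norm on $\mathbb R^d$. Put

$$\alpha_k=48^{-k},\quad r_k=8^{-k},\quad s_k=\alpha_kr_k,\quad \beta_0=0,\quad\beta_{k+1}=\beta_k-s_k/4,\quad\lambda=s_J/d.$$

By scaling we may take $L=1/\lambda$ and $R=\sqrt d$. We build a convex function $f$ as a maximum of $2$-Lipschitz convex pieces. The element will be $F_j=\nabla\phi$, where $\phi$ is the Moreau envelope

$$\phi(p)=\min_u\Big\{f(u)+\frac{\|u-p\|^2}{2\lambda}\Big\}.$$

The map $\nabla\phi$ is monotone, $L$-Lipschitz and bounded by $2\le LR$. Also $f-2\lambda\le\phi\le f$.

*Construction.* There are $J$ phases $k=0,\dots,J-1$ of $d$ queries each. Start with $c_0=0$, and write $U_k(u)=\beta_k+2\alpha_k|u-c_k|$. At the start of phase $k$, add the piece $U_k-2s_k$.

At the $l$th query $p$ of the phase, choose a coordinate $\nu$ that maximizes $|(p-c_k)_\nu|$ among those not yet used in the phase. Let $\sigma_\nu\in\{-1,1\}$ be the sign of $(p-c_k)_\nu$, and add the piece

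$$h(u)=\beta_k+\alpha_k\sigma_\nu(u-c_k)_\nu-\frac{l\,s_k}{8d}.$$

Answer with the gradient of the Moreau envelope of the current maximum $\tilde f$. At the end of the phase set $c_{k+1}=c_k-r_k\sigma/2$.

If the method returns $x$ after fewer than $dJ$ queries, treat $P_jx$ as the next query and fill the remaining places arbitrarily. Let $f$ be the final maximum.

*The answers agree with $\nabla\phi$.* Fix a query $p$ in phase $k$, with its piece $h$ and current maximum $\tilde f$. At $p$, the later pieces of the same phase are at most $h(p)-s_k/(8d)$. Next,

$$U_{k+1}(u)\le\beta_k-\tfrac{11}{48}s_k+2\alpha_{k+1}|u-c_k|\le U_k(u),$$

so all pieces of later phases are at most $U_{k+1}$. Since $h(p)\ge\beta_k-s_k/8$,

$$\tilde f(p)\ge\tfrac{47}{48}h(p)+\tfrac1{48}\big(U_k(p)-2s_k\big)\ge\beta_k-\tfrac8{48}s_k+2\alpha_{k+1}|p-c_k|\ge U_{k+1}(p)+\tfrac1{16}s_k.$$

Thus every later piece is below $\tilde f$ at $p$ by at least $s_k/(16d)>8\lambda$. It follows that $f=\tilde f$ within distance $2\lambda$ of $p$. This ball contains the proximal point of $\tilde f$ at $p$. As $f\ge\tilde f$, the two proximal points coincide, and the answer was $\nabla\phi(p)$.

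*Every query has a large residual.* We have $|c_J-c_{k+1}|\le r_k/14$, so the pieces of phase $k$ are at most $\beta_k-3s_k/7$ at $c_J$. Also $\beta_J\ge\beta_k-2s_k/7$. Hence

$$f(c_J)\le\beta_J-s_{J-1}/7<0.$$

Since $f(u)\ge2|u|-2$, the function $f$ has a minimizer $\hat u$ with $\|\hat u\|\le\sqrt d$. Then $P_j^T\hat u$ is a zero of $F$, so (ii) holds.

Every query $p$ satisfies $f(p)\ge\beta_J$, and therefore

$$\phi(p)-\phi(c_J)\ge s_{J-1}/7-2\lambda\ge50s_J.$$

If $|p|>4$, we also have $\phi(p)-\phi(c_J)\ge2|p|-3\ge|p|+1$. By convexity and $|c_J|\le1$, in either case

$$\|\nabla\phi(p)\|\ge\frac{\phi(p)-\phi(c_J)}{\sqrt d\,(|p|+1)}\ge\frac{10s_J}{\sqrt d}=\frac{10LR\,s_J^2}{d^2}>\epsilon.$$

The last step uses $s_J^2=384^{-2J}\ge e^{-12J}$. Since $\|F(x)\|=\|\nabla\phi(P_jx)\|$, a method that stops before $dJ$ queries fails. □

If $LR/\epsilon\ge e^{18}md_j^3$, then $J\ge\frac1{72}\ln(mLR/\epsilon)$. In this range Theorem 4.1 matches (1.4) up to an absolute constant.

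The following standard example compares Algorithm 2.1 with conjugate gradient projection methods.

**Problem 4.2.** Let $n\ge2$ and

$$F(x)=(x_1-1,\ x_2-x_1,\ \dots,\ x_n-x_{n-1})^T.$$

This is the sum of the monotone elements $(x_i,x_{i+1})\mapsto(x_i/2,\ x_{i+1}/2-x_i)$ and the scalar elements $x_1/2-1$ and $x_n/2$. Assumption (ii) holds with $L=2$ and $R=\sqrt n$.

Consider a method that starts at $0$ and keeps all trial points and iterates in the span of the residuals already computed. The algorithm of [14] is of this kind, for any choice of its conjugate gradient parameter. After $k<n$ evaluations, the span lies in the first $k$ coordinates. At every point of it the components of $F$ sum to $-1$, so $\|F\|\ge n^{-1/2}$. For $\epsilon=\frac12n^{-1/2}$, such a method evaluates every element at least $n$ times. Algorithm 2.1 evaluates every element $O(\log n)$ times.

## 5. Conclusion

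We have shown that a Lipschitz equation assembled from separately accessible monotone elements can be solved with $O(d_i\log(2mLR/\epsilon))$ evaluations of each element and polynomial real arithmetic. For coordinate elements and high accuracy, this is the order that a deterministic method needs for that element alone. No derivatives, strong monotonicity or restrictions on the overlap of the elements are required. The analysis does not cover sparse monotone maps that violate assumption (i), and we do not know whether the factor $d_i^2$ in case S is necessary. For practical use, the main question is whether (2.6) can be replaced by a few sparse linear solves without losing the individual bounds.
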